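# Optimal Estimation of Intrinsic Entropy on an Unknown Manifold under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Costa and Hero asked how to estimate the dimension of an unknown manifold together with the intrinsic Rényi entropy of a density on it. We find the minimax rate for this problem, with or without noise. The manifold is compact, without boundary, of class $C^{s+1}$, and has unknown dimension $m$ in a fixed space $\mathbb R^d$, $d>m$. The density is of class $C^s$ and bounded away from zero. The smoothness $s>0$ is arbitrary, but it and the bounds defining the class are known. Each of $n$ samples carries isotropic Gaussian noise of unknown level $\sigma\in[0,1]$. The optimal error is of order $n^{-1/2}+\ell^{2s}$ for an explicit resolution $\ell=\ell(n,\sigma)$. The upper and lower bounds agree up to constants, uniformly in $\sigma$, and the lower bound holds even when the manifold and the noise level are given. Without noise the rate is $n^{-1/2}+n^{-4s/(4s+m)}$. If $s>m/4$ and $\sigma=o(n^{-1/(4s)}\sqrt{\log n})$, the estimator is asymptotically normal, with the variance that is optimal for noiseless data on a known manifold.*

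## 1 Introduction

Images or recordings produced by a few continuous degrees of freedom are often modelled as random points on a low dimensional manifold. Two numbers summarize such a source. Its intrinsic dimension counts the degrees of freedom, and its intrinsic entropy measures how widely it spreads over the manifold.

Costa and Hero [1] proposed to read both numbers from the growth of a geodesic minimal spanning tree (GMST). Their results concern consistency for noiseless samples, and they set noise aside explicitly. Noise is a real obstacle. Gaussian noise of any fixed size gives the data a density on the whole ambient space, and the growth of the tree then reflects the ambient dimension. We ask how accurately the intrinsic entropy can be estimated by any method, and how much noise can be tolerated.

Earlier work falls into three groups.

*Graph methods* are consistent on general manifolds [2] and obey central limit theorems [3]. These limit theorems are centred at the mean of the statistic and not at the entropy.

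*Functional estimation on a known domain* has a complete rate theory for densities bounded below [4–8]. There are related results for nearest neighbour estimators [9], for vanishing densities [10], for known manifolds [11], and for quadratic functionals under noise of known law [12]. An unknown noise level is known to slow down ordinary deconvolution [13].

*Reconstruction methods* estimate an unknown manifold [14], or a density or measure on it [15, 16]. For manifold estimation under fixed Gaussian noise, logarithmic bounds were obtained in [17].

To our knowledge, the optimal rate for the intrinsic entropy on an unknown manifold has not been determined, even without noise. We determine it at every noise level $\sigma\le1$, for the class described in the abstract. The answer has three consequences. First, ignorance of the manifold, of its dimension and of the noise level does not affect the minimax rate. Second, the rate $n^{-1/2}$ is attainable from noiseless data exactly when $s\ge m/4$. Third, when $s>m/4$, the noise may exceed the spacing $n^{-1/m}$ of the samples by a power of $n$ without changing even the limiting variance.

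The scope is statistical. The constants depend on $d$, and one step of the estimator searches over the model class, so we make no claim about running time.

Sec. 2 describes the model. Sec. 3 states the two main theorems and proves the lower bound. Sec. 4 constructs the estimator and proves the upper bound. Sec. 5 gives confidence intervals, and shows that in codimension at least two the smoothness assumed of the manifold cannot be lowered.

## 2 Background

### 2.1 A 3D Example

Take a flat sheet in $\mathbb R^3$ with a uniform density. Ripples in the density, of wavelength $\lambda$ and amplitude $\lambda^s$, change the entropy by order $\lambda^{2s}$. Ripples in the sheet itself, of wavelength $\lambda$ and height $\lambda^{s+1}$, have slope $\lambda^s$. They change the area, and hence the entropy, by the same order.

An error $\ell^{2s}$ therefore requires accounting for both kinds of ripple down to wavelength $\ell$. The optimal $\ell$ can be smaller than the sample spacing and smaller than the noise. Our estimator reconstructs the sheet only at the much coarser scale $\sqrt\ell$. It measures the total effect of the finer ripples from pairs and triples of samples.

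### 2.2 Differential Geometry Setting

We write $C^s$ for the Hölder space, meaning $C^{s-1,1}$ when $s$ is an integer. Fix $d\ge2$, $s>0$ and $A\ge1$.

**Definition 1.** For $1\le m<d$, let $\mathcal P_m$ consist of the probability measures $\mu=f\,\mathrm{vol}_{\mathcal M}$ with the following properties.

1. $\mathcal M\subset B(0,A)\subset\mathbb R^d$ is a compact $m$-dimensional submanifold without boundary, and $1/A\le f\le A$.
2. At each point of $\mathcal M$ there are orthonormal coordinates, centred at that point, in which $\mathcal M$ agrees inside $B(0,1/A)$ with the graph of a map $u:\mathbb R^m\to\mathbb R^{d-m}$. Here $u(0)=0$, $Du(0)=0$ and $\|u\|_{C^{s+1}}\le A$.
3. On this piece of graph, $f(x,u(x))$ agrees with a function of $C^s(\mathbb R^m)$ norm at most $A$.

We observe
$$Y_i=X_i+\sigma Z_i,\qquad i=1,\dots,n,$$
where the $X_i\sim\mu$ and $Z_i\sim N(0,I_d)$ are independent and $0\le\sigma\le1$. For fixed $\alpha>0$ the intrinsic entropy is
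$$H_\alpha=\frac1{1-\alpha}\log\int_{\mathcal M}f^\alpha\quad(\alpha\ne1),\qquad H_1=-\int_{\mathcal M}f\log f .$$
It is a smooth function, with nonvanishing derivative, of
$$T(\mu)=\int_{\mathcal M}\Phi(f),\qquad \Phi(t)=t^\alpha\ \text{ or }\ -t\log t. \tag{1}$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,s,A,\Phi$. Throughout, $n$ is large in terms of these quantities. We write $O(\varepsilon^\infty)$ for a term that is $O(\varepsilon^k)$ for every $k$. Note that $\mu(B(y,t))\asymp t^m$ for $y\in\mathcal M$ and $t\le1$.

## 3 Entropy Estimation on Embedded Manifolds

### 3.1 The Classical Rate in $\mathbb R^m$

For noiseless samples from a $C^s$ density bounded below on a known cube, the minimax rate for (1) is $n^{-1/2}+n^{-4s/(4s+m)}$ [4–8]. It is attained by expanding $\Phi$ to third order around a pilot estimate and estimating each term by a U-statistic. We follow this plan. On an unknown manifold, however, the measure of integration in (1) is also unknown, and it depends on the derivatives of $\mathcal M$.

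### 3.2 Generalization to Unknown Manifolds with Noise

Put $\ell_0=n^{-2/(4s+m)}$ and define the resolution
$$
\ell(\sigma)=\begin{cases}
\ell_0,&\sigma\le\ell_0,\\[2pt]
\sigma\big/\sqrt{\log(e\sigma/\ell_0)},&\ell_0<\sigma\le(\log n)^{-1/2},\\[2pt]
\log(e\sigma^2\log n)\big/\log n,&(\log n)^{-1/2}<\sigma\le1 .
\end{cases}\tag{2}
$$
Up to constants it is nondecreasing in $\sigma$. It tends to zero with $n$, uniformly in $\sigma$.

**Theorem 1.** *Let $A$ be large enough in terms of $d$ and $s$, and let $1\le m<d$. There is a smooth manifold $\mathcal M_0$ such that, for every $\sigma\in[0,1]$,*
$$\inf_{\hat H}\ \sup_{\mu\in\mathcal P_m:\ \mathcal M=\mathcal M_0}E|\hat H-H_\alpha|\ \gtrsim\ n^{-1/2}+\ell(\sigma)^{2s}.$$
*The estimator $\hat H$ may use $\mathcal M_0$ and $\sigma$.*

*Proof of Thm. 1.* Choose $\mathcal M_0$ to contain a flat unit $m$-cube.

For the first term, fix a smooth nonconstant density $f$. Perturb it by a small multiple of $n^{-1/2}f\,(\Phi'(f)-\int f\Phi'(f))$. This changes $T$ by order $n^{-1/2}$, while the $\chi^2$ divergence between the two samples stays small. Noise only decreases the divergence.

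For the second term we combine random signs [18] with moment matching [19]. Let $L\ge1$ be an integer. Place $2L$ disjoint smooth bumps of height one and width $1/(2L)$ in $[0,1]$. The coefficient vectors in $[-1,1]^{2L}$ whose combination is orthogonal to all polynomials of degree below $L$ form a polytope. A vertex of it has at least $L$ coordinates equal to $\pm1$. This gives a function $\psi$ with $L$ vanishing moments and
$$|\psi|\le1,\qquad \int\psi^2\asymp1,\qquad |\psi^{(k)}|\lesssim L^k .$$

Pack $\asymp R^{-m}$ cells of side $R\le1$ into the flat cube. In cell $j$ let $\psi_j$ be the rescaled product of $\psi(x_1)$ with fixed bumps in the other coordinates. Let $f_0$ be the uniform density, and for independent random signs $\omega_j$ put
$$f_\omega=f_0+b\sum_j\omega_j\psi_j,\qquad b=c\,(R/L)^s .$$
For small $c$ these densities belong to the class. The perturbation has mean zero and $\Phi''$ does not vanish. Hence $T(f_\omega)$ differs from $T(f_0)$ by at least a constant times $b^2$.

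Let $p_0,p_j,g_j$ be the Gaussian convolutions of, respectively, the uniform law, its restriction to cell $j$, and $b\psi_j\,\mathrm{vol}$. (For $\sigma=0$ use densities on $\mathcal M_0$.) Put $G_{jk}=\int g_jg_k/p_0$. Since $p_0\ge\sum_jp_j$, Cauchy–Schwarz gives
$$\|G\|_{\rm op}\le\max_j\int g_j^2/p_j .$$
We claim that
$$\int g_j^2/p_j\lesssim b^2R^m\Xi,\qquad \Xi=\min\Big\{1,\Big(\frac{e^2R^2}{\sigma^2L}\Big)^L\Big\}.$$
After normalization, the integral factors over the coordinates, and each factor is at most one by Cauchy–Schwarz. In the first coordinate put $\theta=R^2/\sigma^2$; we may assume $\theta\le L$. By Jensen's inequality the denominator is at least $e^{-\theta}$ times the Gaussian density centred in the cell. The Hermite expansion then bounds this factor by $e^\theta\sum_{k\ge L}\theta^k/k!\le(e^2\theta/L)^L$. This proves the claim.

Let $\lambda_i$ be the eigenvalues of $G$. The divergence of the mixture from the uniform model satisfies
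$$1+\chi^2=E(1+\omega^TG\omega')^n\le Ee^{n\omega^TG\omega'}\le\prod_i(1-n^2\lambda_i^2)^{-1/2}$$
whenever $n\|G\|_{\rm op}<1$, because Rademacher moments are dominated by Gaussian ones. Moreover,
$$n^2\sum_i\lambda_i^2\lesssim c^4(R/\ell_0)^{4s+m}\,\Xi^2 .$$
The right side is $O(c^4)$ with the following choices, for $C$ large and then $c'$ small.

- In the first range of (2), take $L=1$ and $R=\ell_0$.
- In the second, take $L=\lceil C\log(e\sigma/\ell_0)\rceil$ and $R=c'\sigma\sqrt L\le1$. Then $\Xi\le e^{-2L}$.
- In the third, take $L=\lceil C\log n/\log(e\sigma^2\log n)\rceil$ and $R=1$. Then $\Xi\le1/n$.

In each case $R/L\asymp\ell(\sigma)$. For small $c$ the two hypotheses cannot be reliably distinguished, which gives the bound. ∎

The principal result is that this bound is attained without knowing the manifold, its dimension or the noise level. Define
$$I_\alpha=\frac{\alpha}{1-\alpha}\Big(\frac{f^{\alpha-1}}{\int_{\mathcal M}f^\alpha}-1\Big)\quad(\alpha\neq1),\qquad I_1=-\log f-H_1 .$$

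**Theorem 2.** *There are estimators $\hat m$ and $\hat H$, depending only on the observations and on $\alpha,s,A$, such that for all $1\le m<d$, $\mu\in\mathcal P_m$ and $\sigma\in[0,1]$ we have $P(\hat m\ne m)\lesssim n^{-2}$ and*
$$\Big\|\hat H-H_\alpha-\frac1n\sum_{i=1}^nI_\alpha(X_i)\Big\|_{L^2}\lesssim\ell(\sigma)^{2s}+(n\log n)^{-1/2}. \tag{3}$$
*In particular, for $A$ as in Thm. 1, the minimax risk over $\mathcal P_m$ is of order $n^{-1/2}+\ell(\sigma)^{2s}$.*

The proof is in Sec. 4. We first record three special cases.

#### 3.2.1 Little or No Noise

For $\sigma\lesssim\ell_0$ the rate is the classical $n^{-1/2}+n^{-4s/(4s+m)}$. This includes $s<1$, where the curvature of $\mathcal M$ need not exist.

#### 3.2.2 The Parametric Range

The rate $n^{-1/2}$ is attainable exactly in two cases:

- $s>m/4$ and $\sigma\lesssim n^{-1/(4s)}\sqrt{\log n}$;
- $s=m/4$ and $\sigma\lesssim n^{-1/m}$.

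#### 3.2.3 Fixed Noise

For fixed $\sigma>0$ the rate is $(\log\log n/\log n)^{2s}$. Compactness makes this faster than the rate $(\log n)^{-s}$ of Fourier deconvolution. Meister [20] found the analogous effect for density estimation.

## 4 The Estimation Algorithm

We estimate $T(\mu)$ for an arbitrary smooth $\Phi$ on $(0,\infty)$.

| Step | Observations used | Output |
|---|---|---|
| 1 | the first $\lfloor n/\log n\rfloor$ | dimension and noise level |
| 2 | the next $\lfloor n/\log n\rfloor$ | a coarse pilot manifold and density |
| 3 | all the others | corrections from points, pairs and triples |

*Table 1: The three steps of the estimator.*

In Steps 1 and 2, each statistic is computed on $\lceil\log^2n\rceil$ blocks of size $n'\asymp n/\log^3n$, and the median is taken. By the Chebyshev and Hoeffding inequalities, the median lies within two block standard deviations of the mean, except with probability $e^{-c\log^2n}$. Only polynomially many statistics are used, so we may assume that this holds for all of them.

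Put
$$s_1=\min(s,1),\qquad c_1=\frac{s_1}{12+8s},\qquad \iota=\frac{s_1}{64s}.$$
We take $\eta>0$ sufficiently small, and then $C_0$ sufficiently large.

### 4.1 Two Tools

Given a trial dimension and a trial noise level $\varsigma$, compute (2) from them and set
$$\varepsilon=C_0\,\ell(\varsigma),\qquad \Gamma=(\varepsilon/\ell_0)^\eta\le n^{2\eta}.$$
Let $\chi$ be smooth and radial, equal to $1$ on $B(0,20)$ and to $0$ outside $B(0,40)$. Let $P$ be the Fourier multiplier $\chi(\varepsilon\xi)$ on $\mathbb R^d$, and put
$$\kappa(y)=\varepsilon^{-d}(1+|y|/\varepsilon)^{-10d-20}.$$
For $\varsigma\le\sigma$ write $\tau=\sigma^2-\varsigma^2$ and $\mu_\tau=\mu*N(0,\tau I_d)$.

**Lemma 1.** *From one observation $Y=X+\sigma Z$ and the trial values, one can compute a signed measure $\nu$ with the following properties. Suppose $\varsigma\le\sigma$, and either $\varsigma\le(\log n)^{-1/2}$ or $\tau\le1/\log n$. Then:*

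*(a) $E\nu=P\mu_\tau+O(\varepsilon^\infty)$ in total variation;*

*(b) $E\,\nu(\varphi)^2\lesssim\Gamma^2\int\varphi^2\,d(\mu_\tau*\kappa)$;*

*(c) if $\tau\le\varepsilon^2$, then $\|\nu(\varphi)-\varphi(X)\|_{L^2}\lesssim\Gamma\varepsilon\|\varphi\|_{C^1}$.*

*For $\varsigma>(\log n)^{-1/2}$ there is also a coarse version, valid for all $\tau\ge0$, in which $\varepsilon$ is computed from the middle line of (2).*

*Proof.* For small $\varsigma$, and for the coarse version, we use a deconvolution kernel [21]. Let
$$\nu(dy)=k(y-Y)\,dy,\qquad \hat k(\xi)=\chi(\varepsilon\xi)e^{\varsigma^2|\xi|^2/2}.$$
Then $E\nu=P\mu_\tau$, $\int k=1$ and $|k|\lesssim e^{C\varsigma^2/\varepsilon^2}\kappa$. Convolution with $N(0,\varsigma^2I_d)$ increases $\kappa$ by at most a constant times a power of $1+\varsigma/\varepsilon$. For large $C_0$ these factors are $O(\Gamma)$, by (2). Cauchy–Schwarz gives (b), and the first absolute moment of $k$ gives (c).

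For $\varsigma>(\log n)^{-1/2}$ we use Hermite polynomials, as in [19]. Let $D=\lceil C_1/\varepsilon\rceil$, with $C_1$ large in terms of $A$. Take the inverse Fourier transform of
$$\chi(\varepsilon\xi)\sum_{k<D}\frac{1}{k!}E_{Z'}\big(-i\xi\cdot(Y+i\varsigma Z')\big)^k,\qquad Z'\sim N(0,I_d),$$
and multiply it by a fixed cutoff equal to one on $B(0,A+1)$. This defines $\nu$.

The mean of the sum is the Taylor polynomial of $\hat\mu_\tau$. For $C_0\ge C_1$ we have $\tau D\le2$. The Taylor remainder is then at most
$$\big(e|\xi|(A+\sqrt{\tau D})/D\big)^D\le e^{-D}.$$
The cutoff removes mass $O(\varepsilon^\infty)$ from $P\mu_\tau$, so (a) holds.

The $L^2$ norm of the sum is at most $e^{40/\varepsilon}(A+C\sigma\sqrt D)^D$. By the last line of (2), this is at most $n^{C'/C_0+o(1)}$. Here $\varepsilon\ge1/\log n$, so powers of $\varepsilon$ are $n^{o(1)}$. Also $\mu_\tau*\kappa$ is bounded below by a power of $\varepsilon$ on the support of $\nu$. Hence (b) and (c) hold for large $C_0$. ∎

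Fix a radial Schwartz function $K$ on $\mathbb R^m$ whose Fourier transform is $1$ on $B(0,1)$ and $0$ outside $B(0,2)$. Put $K_\lambda=\lambda^{-m}K(\cdot/\lambda)$. The next lemma is a multilinear form of the fact that autocorrelation doubles smoothness, which was used in [22].

**Lemma 2.** *Let $g_1,\dots,g_k$, with $k\ge2$ fixed, be supported in a fixed ball and have $C^s$ norms $O(1)$. Put*
$$\Lambda(z_1,\dots,z_k)=\int\prod_ig_i(x+z_i)\,dx,\qquad \Pi=\max_{i\ne j}\prod_{l\ne i,j}\|g_l\|_\infty .$$
*Then $\Lambda$ is bounded in $C^t$ for every $t<2s$. If $Q$ is a Schwartz function whose moments of positive order all vanish, and $B$ is a bounded linear map into $\mathbb R^{mk}$, then*
$$\int Q(z)\,[\Lambda(\lambda Bz)-\Lambda(0)]\,dz=O(\lambda^{2s}\Pi).$$

*Proof.* Let $S_j$ be convolution with $K_{2^{-j}}$, and form $\Lambda^{(j)}$ from the functions $S_jg_i$. Then $S_jg_i-g_i=O(2^{-js})$ in both $L^\infty$ and $L^1$.

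The difference $\Lambda^{(j+1)}-\Lambda^{(j)}$ is a sum of $k$ integrals. Each contains a factor $(S_{j+1}-S_j)g_i$, whose spectrum lies in $|\xi|\ge2^j$. For a fixed $j_0$, such an integral vanishes if all its other factors are replaced by $S_{j-j_0}g_l$. Making these replacements one at a time produces a second factor of size $O(2^{-js})$. Thus the difference is $O(2^{-2js}\Pi)$.

The difference is also band-limited to frequencies $O(2^j)$. By Bernstein's inequality, its derivatives of order $N$ are $O(2^{j(N-2s)}\Pi)$. The same bounds, with $j=0$, hold for $\Lambda^{(0)}$. Summing over $j$ gives the first claim. For the second, take $N>2s$. By Taylor's formula, level $j$ contributes $O\big(2^{-2js}\Pi\min\{1,(2^j\lambda)^N\}\big)$, and these terms sum to $O(\lambda^{2s}\Pi)$. ∎

### 4.2 Step 1: Dimension and Noise Level

We use Gaussian correlation integrals, which Diks [23] introduced for noisy attractors. Put
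$$C_\mu(\lambda)=\iint e^{-|y-y'|^2/2\lambda^2}\,d\mu\,d\mu .$$
For bounded $\lambda$ we have $C_\mu(\lambda)\asymp\lambda^m$ and $\lambda C_\mu'(\lambda)\lesssim C_\mu(\lambda)$. Gaussian integration gives
$$C_{\mu_\tau}(\lambda)=(1+2\tau/\lambda^2)^{-d/2}\,C_\mu\big(\sqrt{\lambda^2+2\tau}\big). \tag{4}$$
We also have
$$\lambda^{-m}C_\mu(\lambda)=p_\mu(\lambda)+O(\lambda^{2s-c_1}), \tag{5}$$
where $p_\mu$ is a polynomial of degree below $2s$, with bounded coefficients and $p_\mu(0)\asymp1$.

To prove (5), use a partition of unity and graph charts. Up to $O(\lambda^\infty)$, the left side is a finite sum of integrals
$$\iint g_1(x)\,g_2(x+\lambda z)\,e^{-|z|^2/2}\,e^{-|\pi|^2/2}\,dx\,dz,\qquad \pi=\int_0^1Du(x+t\lambda z)z\,dt,$$
with $g_1,g_2\in C^s$. Here $\pi-Du(x)z=O(\lambda^{s_1}|z|^{1+s_1})$. Expand $e^{-|\pi|^2/2}$ around $Du(x)z$ to order $\lceil2s/s_1\rceil$. For fixed $z$, each resulting term is an average of forms $\Lambda$ as in Lemma 2, with norms polynomially bounded in $z$. The first assertion of that lemma gives (5).

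**The test.** Consider all pairs $(m',\varsigma)$ with $1\le m'<d$ and $\varsigma^2\in n^{-6}\mathbb Z\cap[0,1]$. For each pair put
$$\lambda=\varepsilon^{1-c_1},\qquad \varrho=\lambda^{2s-c_1}+n^{-1/2+\iota}.$$
For $j=1,\dots,\lceil2s\rceil+2$, estimate the correlation integral at $j\lambda$ by the U-statistic formed from $\nu_i\otimes\nu_{i'}$, $i\neq i'$. Accept the pair if some $\mu'\in\mathcal P_{m'}$ has all the values $C_{\mu'}(j\lambda)$ within $\varrho\lambda^{m'}$ of these estimates. For $\varsigma>(\log n)^{-1/2}$, require acceptance with both versions of Lemma 1.

Let $(\hat m,\hat\sigma)$ be an accepted pair with the smallest $\varsigma$.

**Lemma 3.** *With probability $1-O(n^{-2})$ we have $\hat m=m$ and $\hat\sigma\le\sigma$. On the same event, with $\varepsilon=C_0\ell(\hat\sigma)$,*
$$\vartheta:=\frac{\sigma^2-\hat\sigma^2}{\varepsilon^2}\lesssim\varepsilon^{-s_1/4}\big(\varepsilon^{2s}+n^{-1/2+\iota}\big). \tag{6}$$

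*Proof.* Fix a pair to which Lemma 1 applies, and write $G=C_{\mu_\tau}(j\lambda)$. The integral of the Gaussian kernel against $\mu_\tau*\kappa$ is $O(G)$, uniformly in the centre of the kernel. Hoeffding's decomposition and Lemma 1 therefore bound the estimation error by
$$C\Gamma^2\big(Gn'^{-1/2}+G^{1/2}/n'\big)+O(\varepsilon^\infty)=o(\varrho)\,(G+\lambda^{m'}).$$
Here we used $n^{-1}\lambda^{-m'/2}=\lambda^{2s}(\ell_0/\lambda)^{2s+m'/2}$ and $\ell_0/\lambda\le\ell_0^{c_1}$. By (4), the pair consisting of $m$ and the largest grid value $\varsigma\le\sigma$ is accepted. Hence $\hat\sigma\le\sigma$.

Conversely, acceptance implies
$$C_{\mu_\tau}(j\lambda)=C_{\mu'}(j\lambda)\,(1+O(\varrho))\quad\text{for all }j. \tag{7}$$
The ratio of the right sides at $j=2$ and $j=1$ is $2^{m'}+o(1)$. By (4), the ratio of the left sides tends to $2^d$ as $\tau/\lambda^2\to\infty$. Since $m'<d$, we get $\tau\lesssim\lambda^2$. Comparing orders of magnitude in (7) now gives $m'=m$. The same ratio then gives $\tau=o(\lambda^2)$.

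By (4) and (5), relation (7) becomes
$$p_\mu(j\lambda)-p_{\mu'}(j\lambda)-(d-m)\big(p_\mu(0)+o(1)\big)\frac{\tau}{j^2\lambda^2}=O(\varrho).$$
The finite difference in $j$ of order $\lceil2s\rceil+1$ annihilates the polynomials but not $j^{-2}$. Thus $\tau\lesssim\lambda^2\varrho$, which implies (6).

Finally, for large $\varsigma$, acceptance by the coarse test gives $\tau=o(1/\log n)$. The other version of Lemma 1 therefore applies to every such accepted pair with $\varsigma\le\sigma$. ∎

From now on we condition on Step 1 and on the event of Lemma 3. We compute each $\nu_i$ with $(m,\hat\sigma)$, and put
$$h=\sqrt\varepsilon,\qquad\delta=h^s,\qquad\delta_1=h^{s_1},\qquad\bar\mu=\mu*\kappa .$$
Then $\varepsilon\lesssim\ell(\sigma)$ and $\mu_\tau*\kappa\lesssim\bar\mu$. Since $\varepsilon^{3s/4}\ge n^{-3/8}$, (6) gives $\vartheta=o(\delta)$. Lemma 1(a) becomes
$$E\nu=P\mu+\mu*k_0+O(\varepsilon^\infty),\qquad |k_0|\lesssim\vartheta\kappa,\qquad\int k_0=0, \tag{8}$$
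where $\hat k_0(\xi)=\chi(\varepsilon\xi)(e^{-\tau|\xi|^2/2}-1)$.

Call a function *$h$-smooth* if its derivatives of each order $k$ are $O(h^{-k})$. The operator $P$ changes such a function by $O(\varepsilon^\infty)$.

### 4.3 Step 2: The Pilot

Let $\zeta\ge0$ be a smooth bump, equal to one on $B(0,1)$ and supported in $B(0,2)$. Consider the test functions
$$\zeta\Big(\frac{y-y_0}h\Big)\Big(\frac{y-y_0}h\Big)^\beta,\qquad|\beta|\le2\lceil s\rceil,$$
with $y_0$ on a grid of spacing $h/(10d)$ in $B(0,A+1)$. Estimate their $\mu$-integrals by averaging the $\nu_i$.

By (8) and Lemma 1(b), the errors are
$$O\big(\vartheta h^m+\Gamma(h^m/n')^{1/2}\big)+O(\varepsilon^\infty)=o(h^m\delta),$$
because $nh^{2s+m}\ge\ell_0^{-s}$. Choose $\hat\mu=\hat f\,\mathrm{vol}_{\hat{\mathcal M}}\in\mathcal P_m$ matching all the estimates to within $h^m\delta$. The choice is measurable if it is made from a countable subfamily whose vectors of integrals are dense.

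**Lemma 4.** *Every point of $\mathcal M$ or $\hat{\mathcal M}$ is within $O(h\delta)$ of a point of the other manifold at which the tangent plane and the density differ by $O(\delta)$.*

*Proof.* Take a chart at a point of $\mathcal M$ and the nearest grid point. Divide lengths by $h$ and masses by $h^m$, and write $(x,y^\perp)$ for the new coordinates. The two measures give the same integral, up to $O(\delta)$, to $\zeta$ times any polynomial of degree at most $2\lceil s\rceil$ with bounded coefficients.

In this window, $\mathcal M$ is the graph of $U=U_0+O(\delta)$, where $U_0=o(1)$ is a polynomial of degree at most $\lceil s\rceil$. Testing with $1$ shows that $\hat{\mathcal M}$ has $\zeta$-mass of order one. It is $C^1$-close to an affine plane, and testing with $|y^\perp|^2$ shows that this plane is close to $\mathbb R^m$. So $\hat{\mathcal M}$ is also a graph, $\hat U=\hat U_0+O(\delta)$, with $\hat U_0$ a polynomial of the same degree.

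Now test with
$$(y^\perp-U_0(x))\cdot(\hat U_0-U_0)(x)\big/\|\hat U_0-U_0\| .$$
The $\mu$-integral is $O(\delta)$, and the $\hat\mu$-integral is at least $c\|\hat U_0-U_0\|-O(\delta)$. Hence $U-\hat U=O(\delta)$. By interpolation, $DU-D\hat U=O(\delta)$ as well.

The difference of the two densities with respect to $dx$ is a polynomial plus $O(\delta)$. Testing with that polynomial, normalized, shows that the difference is $O(\delta)$. The Jacobians also agree to $O(\delta)$, so $f$ and $\hat f$ do. The argument is symmetric in the two manifolds. ∎

Condition also on Step 2. Cover $\hat{\mathcal M}$ by $O(1)$ charts of small fixed radius, and take a smooth partition of unity on a fixed neighbourhood of it. It suffices to estimate $\int_{\mathcal M}\psi\,\Phi(f)$ for one member $\psi$ of the partition.

In its chart, the two manifolds are graphs of maps $u,\hat u$ with bounded $C^{s+1}$ norms and slopes at most $1/10$. Mollify $\hat u$ and $\hat f(x,\hat u(x))$ at scale $h$, using a kernel whose moments of orders $1,\dots,\lceil s\rceil+1$ vanish. Call the results $\bar u$ and $\bar f$. Define normal coordinates
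$$\Theta(x,\rho)=(x,\bar u(x))+\mathsf N(x)\rho,\qquad \mathsf N=\begin{pmatrix}-D\bar u^T\\ I\end{pmatrix},\qquad|\rho|\le2h .$$
Since $hD^2\bar u=O(\delta_1)$, the matrix $D\Theta$ is close to the identity. Thus $\Theta$ is a diffeomorphism onto a tube, and the differentials of $\Theta$ and $\Theta^{-1}$ are $h$-smooth. Put
$$\bar q=\bar f\,\det(I+D\bar u^TD\bar u)^{1/2}.$$
The functions $\bar u$, $D\bar u$, $hD^2\bar u$ and $\bar q$ are $h$-smooth and bounded in $C^s$.

**Lemma 5.** *In these coordinates $\mathcal M$ is a graph $\rho=r(x)$, and $\mu$ has a density $q(x)$. The functions*
$$v=q-\bar q,\qquad a=r/h,\qquad Dr$$
*are $O(\delta)$ in supremum norm and $O(1)$ in $C^s$.*

*Proof.* The equation $r=u(x-D\bar u^Tr)-\bar u(x)$ is a contraction in $r$. By Lemma 4 its solution is $O(h\delta)$. Rewrite it as
$$\mathsf S(x,r)\,r=(u-\bar u)(x-D\bar u^Tr),\qquad \mathsf S=I+\int_0^1D\bar u(x-tD\bar u^Tr)\,dt\ D\bar u^T .$$

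Measure all lengths in units of $h$. Then $\mathsf S^{-1}$ and $D\bar u$ have bounded derivatives of all orders. By interpolation, $u-\bar u$ has $C^{s+1}$ norm $O(\delta)$ on unit balls. The implicit function theorem bounds $r$ in $C^{s+1}$. The displayed equation improves this bound to $O(\delta)$, for both $r$ and $D\bar u^Tr$.

In the original units, these two functions have $C^{s+1}$ norm $O(1)$, and derivatives $O(h^{s+1-k})$ of each order $k\le\lceil s\rceil$. This proves the claims for $a$ and $Dr$.

Finally, $q$ is $f(\Theta(x,r(x)))$ times the Jacobian of this parametrization. Both factors are bounded in $C^s$. By Lemma 4 and the bounds just proved, they are within $O(\delta)$ of the corresponding factors of $\bar q$. ∎

### 4.4 Step 3: The Corrections

Let $\mathsf B(x,a)=\partial_x\Theta(x,ha)$. The metric of $\mathcal M$ in the coordinate $x$ is $\mathsf B^T\mathsf B+\Delta$, where
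$$z^T\Delta z=2(\mathsf N^T\mathsf Bz)\cdot(Dr\,z)+|\mathsf N\,Dr\,z|^2. \tag{9}$$
Since $\mathsf N$ is normal to the smoothed pilot, $\mathsf N^T\mathsf B$ is linear in $a$ with no constant term. Hence $\Delta=O(\delta^2)$.

This is the purpose of normal coordinates. The unobserved derivative $Dr$ enters only at second order, and only through a quadratic form that pairs of samples can measure.

The integrand to be estimated is
$$F(x;v,a,\Delta)=\psi(\Theta(x,ha))\,\Phi\Big(\frac{\bar q+v}{J}\Big)J,\qquad J=\det(\mathsf B^T\mathsf B+\Delta)^{1/2}.$$
Up to an error $O(\delta^4)=O(\varepsilon^{2s})$, it equals
$$F(x;v,0,0)+q\,\frac{F(x;v,a,0)-F(x;v,0,0)}{\bar q+v}+q^2\,\frac{\langle\partial_\Delta F(x;v,a,0),\Delta\rangle}{(\bar q+v)^2}.$$
Taylor expansion in $(v,a)$, with the same error, leaves finitely many terms of three types:

| Type | Term | Range | Points needed |
|---|---|---|---|
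| 0 | $w\,v^k$ | $k\le3$ | $k$ |
| 1 | $w\,q\,a^\beta v^k$ | $\lvert\beta\rvert\ge1,\ \lvert\beta\rvert+k\le3$ | $k+1$ |
| 2 | $w\,q^2a^\beta v^k\Delta_{jl}$ | $\lvert\beta\rvert+k\le1$ | $k+2$ |

*Table 2: The terms of the expansion.*

Each coefficient $w(x)$ is known, compactly supported, $h$-smooth and bounded in $C^s$. No term needs more than three points. Every term that needs three points contains three factors of size $O(\delta)$.

For each term we build a test function $\varphi$ of the required number of points $y=\Theta(x,\rho)$. We use the bandwidth
$$\lambda=\varepsilon\ \text{ for at most two points},\qquad \lambda=\varepsilon^{3/4}\ \text{ for three points}.$$
Let $\omega(y)=\omega_1(x)\zeta(\rho/h)$, where $\omega_1$ is a smooth cutoff in the chart that equals one on the supports of the coefficients. Products with $\omega$ are extended by zero outside the tube. The rules are as follows.

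1. Each factor $v(x)$ is represented, using a new point $y'$, by
$$K_\lambda(x-x')\,\omega(y')-K_\lambda*(\omega_1\bar q)(x).$$
2. In type 0, the variable $x$ is integrated against $w\,dx$. In types 1 and 2, it is the coordinate of a base point $y$, which carries the weight $w(x)(\rho/h)^\beta\omega(y)$.
3. In type 2, the factor $q\Delta_{jl}$ is represented, using a partner point $y'$, by
$$\tfrac12\lambda^{-m}(\partial_j\partial_lK)(z)\big[2(\mathsf N^T\mathsf Bz)\cdot\pi+|\mathsf N\pi|^2\big]\omega(y'),\qquad z=\frac{x'-x}\lambda,\quad\pi=\frac{\rho'-\rho}\lambda .$$
Here $\mathsf N$ and $\mathsf B$ are evaluated at the base point.

There are two exceptions. The constant term $\int w$ is known. For the *linear term* $\int wv$, we use $\varphi=w(x)\omega(y)$ and subtract $\int w\bar q$.

Estimate each term by averaging $(\nu_{i_1}\otimes\nu_{i_2}\otimes\cdots)(\varphi)$ over distinct indices in the third subsample. Let $\hat T$ be the sum over all terms and charts. If an earlier step fails to make a selection, or the construction is otherwise undefined, return a constant.

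*Proof of Thm. 2.*

**Smoothing bias.** First integrate $\varphi$ against $\mu$ in every variable. Then $\pi=\int_0^1Dr(x+t\lambda z)z\,dt$. After inserting cutoffs, the result is a finite sum of averages of expressions $\int Q(z)\Lambda(\lambda Bz)\,dz$, as in Lemma 2. Each $Q$ is a product of copies of $K$ and possibly one factor $z^\gamma\partial_j\partial_lK$ with $|\gamma|=2$. All its moments of positive order vanish.

At $\lambda=0$ we recover the desired term, because
$$\tfrac12\int\partial_j\partial_lK(z)\,z^T\Delta z\,dz=\Delta_{jl}.$$
By Lemmas 2 and 5, a term with at most two points has bias $O(\varepsilon^{2s})$. A term with three points has three small factors, so $\Pi\lesssim\delta$. Its bias is $O(\delta\,\varepsilon^{3s/2})=O(\varepsilon^{2s})$.

**Frequency cutoff.** By Fourier inversion of the kernels, the dependence of $\varphi$ on any one point is a superposition of functions $b(y)e^{i\xi'\cdot x(y)/\varepsilon}$ with $|\xi'|\le4$, plus a constant. Each $b$ is compactly supported, and is $h$-smooth up to a fixed power of $\varepsilon$.

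For $|\xi|\ge20/\varepsilon$, the phase $\xi\cdot y-\xi'\cdot x(y)/\varepsilon$ has gradient at least $|\xi|/2$. Each integration by parts gains a factor $(h|\xi|)^{-1}\lesssim\sqrt\varepsilon$. So applying $P$ in any variable changes $\varphi$ by $O(\varepsilon^\infty)$. In (8) we may therefore replace $P\mu$ by $\mu$.

**Projections.** In the tube put $e=(\rho-r(x))/\varepsilon$. There $\bar\mu$ is bounded by a constant times $(1+|e|)^{-8d-20}\,dx\,de$. Moreover,
$$\rho/h=O(\delta+h|e|),\qquad \pi=\frac\varepsilon\lambda(e'-e)+O(\delta|z|). \tag{10}$$
Each kernel linking two points thus has absolute integral $O(1)$ and square integral $O(\lambda^{-m})$.

Let $S$ be a nonempty set of variables, and integrate $|\varphi|$ against $\mu+\bar\mu$ in the remaining ones. By these kernel bounds, the result has squared $L^2(\bar\mu^{\otimes S})$ norm
$$O\big(\lambda^{-m(|S|-1)}\big). \tag{11}$$

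Let $\varphi_i$ be the integral of $\varphi$ against $\mu$ in all variables but the $i$th. We claim that, for every term except the linear one,
$$\|\varphi_i\|_{L^2(\bar\mu)}\lesssim\delta_1. \tag{12}$$
In type 0, a factor $K_\lambda*(\omega_1v)=O(\delta)$ remains. In type 1, a factor $\rho/h$ remains, and (10) applies.

In type 2, (10) gives the claim for all contributions but one. The exception is the part of $|\mathsf N\pi|^2$ that is quadratic in the offset $e$ of the retained point, when that point is the base or the partner. Its coefficient is the integral of $\partial_j\partial_lK$, at scale $\lambda$, against a function bounded in $C^s$. Since $\int\partial_j\partial_lK=0$, this coefficient is $O(\lambda^{s_1})$. This proves (12).

**Error of these terms.** By (11) and (12), the part $\mu*k_0$ of (8) adds a bias $O(\vartheta\delta_1+\vartheta^2)=O(\vartheta\delta_1)$. It changes the first projections by $O(\vartheta)=O(\delta_1)$.

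Hoeffding's decomposition, with Lemma 1(b) applied in each retained variable, bounds the standard deviation by a constant times
$$\Gamma^3\big(\delta_1n^{-1/2}+n^{-1}\varepsilon^{-m/2}+n^{-3/2}\varepsilon^{-3m/4}\big).$$
The second term in parentheses equals $\varepsilon^{2s}(\ell_0/\varepsilon)^{2s+m/2}$, and the third is its $3/2$ power. For small $\eta$, both contribute $O(\varepsilon^{2s})$, and $\Gamma^3\le n^\iota$.

**The linear term.** Let $\varphi$ now be the sum of its test functions over the charts. Then $\|\varphi\|_{C^1}\lesssim1/h$, and $\varphi=\Phi'(f)+O(\delta)$ on $\mathcal M$. By (8) its bias is $O(\vartheta h)+O(\varepsilon^\infty)$. By Lemma 1(c),
$$\|\nu_i(\varphi)-\Phi'(f(X_i))\|_{L^2}\lesssim\Gamma\delta_1 .$$

**Conclusion.** Combine these bounds with (6). Then $\hat T-T$ is the centred average of $\Phi'(f(X_i))$ over the third subsample, plus a remainder of $L^2$ norm
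$$O\big(\varepsilon^{2s}+\varepsilon^{s_1/4}n^{-1/2+\iota}\big).$$
If $\varepsilon\le n^{-1/(8s)}$, the last term is at most $n^{-1/2-\iota}$. Otherwise it is at most $\varepsilon^{2s}$. Extending the average to all $n$ points costs $O((n\log n)^{-1/2})$.

Clip $\hat T$ to a fixed compact interval containing a neighbourhood of all possible values of $T$. For $\alpha\ne1$ take this interval inside $(0,\infty)$. The exceptional events of Steps 1 and 2 then contribute $O(1/n)$ in $L^2$.

Finally, convert $\hat T$ to an entropy $\hat H$. The centred average has bounded summands, so its square is $O(1/n)$ in $L^2$. Taylor's formula gives (3). ∎

## 5 Application

### 5.1 Confidence Intervals

Suppose that $s>m/4$ and $\sigma=o(n^{-1/(4s)}\sqrt{\log n})$. For fixed $\mu\in\mathcal P_m$, (3) gives
$$\sqrt n\,(\hat H-H_\alpha)\ \Longrightarrow\ N\big(0,\operatorname{Var}I_\alpha(X)\big).$$
This variance is the usual nonparametric information bound for noiseless data on a known domain [7, 9].

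The variance is a continuous function of integrals of the form $\int\Phi(f)$, with $\Phi$ among $t^\alpha$, $t^{2\alpha-1}$, $t\log t$ and $t\log^2t$. Sec. 4 therefore estimates it consistently. This yields asymptotically exact confidence intervals whenever $f$ is not constant.

For example, take $m=6$, a dimension reported for face images in [1]. The rate $n^{-1/2}$ requires $s\ge3/2$. With $s=3$, noise of size $n^{-1/12}$ has no first order effect, although the spacing of the noiseless samples is $n^{-1/6}$.

### 5.2 The Extra Derivative of the Manifold Is Needed

**Proposition 1.** *Let $d\ge m+2$, $0<t<s$ and $\sigma=n^{-a}$ with $a>0$, and let $A$ be large. Change Definition 1 so that the charts are only bounded in $C^{t+1}$, while $f$ is the restriction of a function bounded in $C^s(\mathbb R^d)$. For every $\gamma>0$, the minimax error is then at least $c\,\sigma^{2t}n^{-2t\gamma}$, with $c>0$ independent of $n$.*

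For small $a$ and $\gamma$, this exceeds the rate of Thm. 2 by a power of $n$.

*Proof.* We use Nash's spirals [24]. Put $\omega=n^\gamma/\sigma$ and $b=\omega^{-1-t}b_0$, where $b_0$ is a fixed bump in the flat cube of $\mathcal M_0$. For $j=1,2$, displace the cube in two normal directions by
$$u_j(x)=b(x)\,(\cos j\omega x_1,\ \sin j\omega x_1),$$
and push the uniform law forward. The maps $u_j$ are bounded in $C^{t+1}$.

The induced metric is
$$I+\nabla b\,\nabla b^T+j^2\omega^2b^2\,e_1e_1^T,$$
which does not oscillate. So the intrinsic densities extend to functions on $\mathbb R^d$ with bounded derivatives of every order. The two entropies differ by order $\omega^{-2t}$, since $\Phi(f_0)\ne f_0\Phi'(f_0)$.

Write the density of $Y$ as an integral over $x$, and expand the integrand in a Fourier series in the phase $j\omega x_1$. The constant mode does not depend on $j$. Since $b\lesssim\sigma$, integration by parts in $x_1$ bounds the other modes by $O((\omega\sigma)^{-N})$ in $L^1$, for every $N$. The laws of the two samples therefore have total variation distance tending to zero, and the bound follows. ∎

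## 6 Conclusion

For compact $C^{s+1}$ manifolds without boundary, of positive codimension, carrying $C^s$ densities bounded below, we have found the minimax rate for the intrinsic entropy at every isotropic Gaussian noise level $\sigma\le1$. It equals the rate for a known manifold and a known noise level, and it is attained while the dimension is recovered exactly with high probability.

Three questions remain open: the dependence on a growing ambient dimension, adaptation to $s$, and an implementation as simple as the GMST.
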